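# A comparison theorem for under-bagging in isotropic mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-bagging (UB) averages classifiers fitted to under-sampled copies of an imbalanced data set. Simple weighting (SW) fits one classifier to all the data with a class-weighted loss. Takahashi's replica analysis found that the two nearly tie. We ask whether they are ordered when they share one objective, so that UB averages the minimizers and SW minimizes the average.

We consider a two-component mixture with iid noise coordinates in the proportional limit. The classifiers are linear and norm-constrained, with class-wise offsets and the cross-entropy, exponential, hinge or hard-margin loss. We assume an explicit scalar condition expressing that the norm constraint is active. For the hard margin, it means that the data are separable with a positive limiting margin.

Under these assumptions, we prove that UB has a strictly better limiting ROC curve than SW, so no change of threshold closes the gap. This holds for the complete ensemble and for every finite family of equally sized proper subsamples that covers each class evenly, even a family of two. With the minority size fixed, a finite number of bags beats SW at every majority size at which the condition holds. For the hard margin, the ratio of the limiting error rates of SW and UB diverges as the noise vanishes.

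## 1 Introduction

A classifier trained on imbalanced data tends to favor the majority class. Under-sampling (US) corrects this by discarding majority examples. Under-bagging (UB) recovers the discarded information by averaging over many under-sampled sets, called bags (Wallace et al., 2011). Simple weighting (SW) instead keeps all the data and reweights the loss.

The usual argument for UB concerns the position of the classification plane. On separable data, fixed class weights lose their effect as the regularization vanishes, and the fit approaches the maximum-margin classifier, whose plane lies too close to the minority class. However, this defect can be repaired by moving the threshold. In this setting, that is also the only effect of class-dependent margins (Kini et al., 2021; Lyu et al., 2025). In line with this, Takahashi (2024) found by the replica method that UB and a carefully tuned SW have $F$-measures within about one percent of each other.

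This leaves open whether UB learns a better *direction*. The question has a form with no tuning in it. If the loss is averaged within each class, then the full-data objective is exactly the mean of the objectives of the bags. Is the mean of the minimizers better or worse than the minimizer of the mean? The usual variance reduction argument does not decide this, since it compares UB with a single bag.

We answer the question in the data model of Takahashi (2024), for the losses and the norm-constrained objective of Section 2. All results concern the proportional limit and assume that the norm constraint is *active* in the sense of Definition 1. They are as follows.

- We prove sharp asymptotics for the overlap of classifiers fitted to overlapping bags, including the hard margin and non-Gaussian noise (Theorem 1).

- We prove that UB has a strictly better direction than SW with the same objective (Theorem 2). Splitting the majority class in half and averaging the two fits is already enough. In particular, every ridge-regularized cross-entropy fit with fixed positive class weights is strictly improved by under-bagging its own objective, once that objective is written in the form of Section 2 (Corollary 1).

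- We prove that more majority data cannot compensate. With the minority size fixed, a finite number of bags beats SW at every active majority size (Theorem 3).

- For the hard margin at low noise, we find the size of the gap. To leading order in the logarithm of the error relative to the Bayes error, SW with its best threshold does no better than US, while UB gains a factor $(1+M^+/M^-)/2$ (Theorem 4).

### 1.1 Further related works

The closest work is Takahashi (2024). It derives the asymptotics of UB heuristically, deduces that UB improves on US, and compares UB with SW numerically.

For single fits to Gaussian mixtures, sharp asymptotics appear in Mai & Liao (2019), Mignacco et al. (2020), Kini et al. (2021) and Lyu et al. (2025). The idea that the error is governed by the dispersion of the dual coefficients appears in the first of these. Stromberg et al. (2025) compare optimal weighting with US for the square loss. Chaudhuri et al. (2023) explain how discarding data can improve the worst-class error of a maximum-margin classifier. These works do not compare an ensemble with the full-data fit.

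For the square loss, bagging is equivalent to additional ridge regularization (LeJeune et al., 2020; Patil & Du, 2023). For other losses, overlap equations are given by Clarté et al. (2024), Bellec & Koriyama (2024) and Koriyama et al. (2024). The last two solve them by a contraction argument, as we do. Tiomoko et al. (2026) compute the error of ensembles of least squares classifiers. They observe numerically that splitting the data can help under identity covariance and hurt under Toeplitz covariance. Our main addition to this literature is a proved ordering between the ensemble and the full-data fit. We know of no earlier such result for the losses considered here.

Several of our tools are borrowed. Running approximate message passing (AMP) at its fixed point follows Bolthausen (2014) and Donoho & Montanari (2016), and we use the state evolution theorem of Wang et al. (2024). The view of resampling as a smoothing of the AMP nonlinearity appears in Takahashi (2023). Our comparison uses Gaussian isoperimetry (Borell, 1975) and the single-crossing criterion of Karlin & Novikoff (1963).

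### 1.2 Notations

| Notation | Description |
|---|---|
| $N$ | input dimension |
| $D^\pm$, $D$ | index sets of the minority ($+$) and majority ($-$) classes, and their union |
| $M^\pm$, $M$ | sizes of $D^\pm$ and $D$ |
| $S=S^+\cup S^-$ | a bag, with $S^\pm\subseteq D^\pm$ |
| $\alpha=(\alpha^+,\alpha^-)$, $\beta=(\beta^+,\beta^-)$ | limiting class sizes of $D$ and of a bag, divided by $N$ |
| $G$, $\Phi$ | a standard Gaussian variable and its distribution function |
| $\sum_\pm$ | sum over the two classes |
| w.h.p. | with probability tending to one |

## 2 Problem setup

The inputs are $\mathbf x_i=y_i\mathbf 1_N/\sqrt N+\mathbf z_i$, where $y_i=\pm1$ for $i\in D^\pm$ and $\mathbf 1_N=(1,\dots,1)$. The entries of the $\mathbf z_i$ are iid from a fixed law with mean zero, variance $\Delta>0$ and finite moments of all orders. We let $N\to\infty$ with $M^\pm/N\to\alpha^\pm\in(0,\infty)$. Limits of random quantities are in probability. Put

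$$s=1/\Delta,\qquad \boldsymbol\mu=\sqrt{s/N}\,\mathbf 1_N,\qquad \boldsymbol\xi_i=y_i\mathbf x_i/\sqrt\Delta .$$

**Performance.** The *separation* of a direction $\mathbf w$ is $m(\mathbf w)=\boldsymbol\mu\cdot\mathbf w/\|\mathbf w\|$. All directions below satisfy $\|\mathbf w\|_\infty/\|\mathbf w\|\to0$. By the Berry–Esseen theorem, the rule $\operatorname{sign}(\mathbf x\cdot\mathbf w/(\sqrt\Delta\|\mathbf w\|)+B)$ then has class accuracies $\Phi(m\pm B)+o(1)$, uniformly in $B$. A larger separation therefore gives a strictly higher limiting ROC curve at every interior point.

The $F$-measure is the harmonic mean of the two accuracies. Since $1/\Phi$ is convex, its limit is largest at $B=0$, where it equals $\Phi(m)$. We use $B=0$ for UB, as Takahashi (2024) does, and allow SW any threshold.

**Losses.** For $\nu\in[0,1)$ and $\tau\ge0$, with $1/0=\infty$, define

$$\ell_\nu(z)=\sup_{0\le f\le1/\nu}\{-zf-\tau\Psi_\nu(f)\},\qquad \Psi_\nu(f)=\int_0^f\log\frac{u}{1-\nu u}\,du .$$

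This family consists of four standard losses.

| | $\nu>0$ | $\nu=0$ |
|---|---|---|
| $\tau>0$ | cross-entropy: $\frac\tau\nu\log(1+\nu e^{-z/\tau})$ | exponential: $\tau e^{-z/\tau}$ |
| $\tau=0$ | hinge: $\max(-z,0)/\nu$ | hard margin: $0$ if $z\ge0$, otherwise $\infty$ |

Fix $\theta=(\nu^+,\nu^-,\tau)$. For a bag $S$, let $\mathbf e_S$ be the $\mathbf e$-component of any minimizer, over $\|\mathbf e\|\le1$ and $b^\pm\in\mathbb R$, of

$$\mathcal L_S(\mathbf e,b^+,b^-)=\sum_\pm\Big[\frac1{|S^\pm|}\sum_{i\in S^\pm}\ell_{\nu^\pm}(\boldsymbol\xi_i\cdot\mathbf e-b^\pm)-b^\pm\Big].\tag{1}$$

We call $\mathbf e_D$ the *SW direction*. For $\tau=0$, it is the direction of the cost-sensitive $\nu$-support vector machine (Schölkopf et al., 2000; Davenport et al., 2010). For $\theta=0$, it is the maximum-margin direction, which is the ridgeless limit of cross-entropy training on separable data (Rosset et al., 2003).

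Form (1) also contains the usual weighted fit

$$(\hat{\mathbf w},\hat b)=\operatorname*{arg\,min}_{\mathbf w,b}\ \sum_\pm\gamma^\pm\sum_{i\in D^\pm}\log\big(1+e^{-y_i(\mathbf x_i\cdot\mathbf w/\sqrt N+b)}\big)+\frac\lambda2\|\mathbf w\|^2.\tag{2}$$

Let $\hat\nu^\pm$ be the mean over $D^\pm$ of the fitted probability of the wrong label, and let $1/\hat\tau=\sqrt{\Delta/N}\,\|\hat{\mathbf w}\|$. If $\hat{\mathbf w}\neq0$, then $\hat{\mathbf w}/\|\hat{\mathbf w}\|$ equals $\mathbf e_D$ at $\hat\theta=(\hat\nu^+,\hat\nu^-,\hat\tau)$. This is checked in Appendix C.

**Duality.** Let $\mathcal A_S$ be the set of vectors $\mathbf a$ supported on $S$ with $\sum_{i\in S^\pm}a_i=1$ and $0\le|S^\pm|a_i\le1/\nu^\pm$ on $S^\pm$. Put

$$\mathbf W(\mathbf a)=\sum_i a_i\boldsymbol\xi_i,\qquad P(\mathbf a)=\sum_\pm\frac1{|S^\pm|}\sum_{i\in S^\pm}\Psi_{\nu^\pm}(|S^\pm|a_i).$$

Minimizing (1) over $b^\pm$ gives $-\min_{\mathbf a\in\mathcal A_S}\{\mathbf e\cdot\mathbf W(\mathbf a)+\tau P(\mathbf a)\}$. Let $\mathbf a_S$ minimize $\|\mathbf W\|+\tau P$ on $\mathcal A_S$, and put $d_S=\|\mathbf W(\mathbf a_S)\|$. By the minimax theorem,

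$$\mathbf W(\mathbf a_S)=d_S\mathbf e_S,\qquad d_S(1-\|\mathbf e_S\|)=0,\qquad \mathbf a_S\in\operatorname*{arg\,min}_{\mathcal A_S}\{\mathbf e_S\cdot\mathbf W+\tau P\}.\tag{3}$$

Thus $d_S$ is the multiplier of the norm constraint. For the hard margin, it is the distance between the convex hulls of the two classes, in units of $\sqrt\Delta$.

**Ensembles.** Bags are chosen independently of the inputs. They have common class sizes with $|S^\pm|/N\to\beta^\pm$, where $0<\beta^\pm\le\alpha^\pm$ and $\beta\ne\alpha$. An *even design* is either of the following.

- The *complete design* consists of all bags of the given sizes.
- A *finite design* consists of a fixed number $K$ of bags, such that all points of a given class lie in the same number of bags. For each $J\subseteq\{1,\dots,K\}$, we assume that the fraction of $D^\pm$ lying in exactly the bags indexed by $J$ has a limit $\pi^\pm(J)$.

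Ordinary UB has $\beta=(\alpha^+,\alpha^+)$. The simplest finite example is the *block design* of Chan & Stolfo (1998). There $M^-=KM^+$, the majority class is split into $K$ equal blocks, and each block is joined to the whole minority class.

Write $\mathbb E_S$ for the average over the design. The *UB direction* is $\bar{\mathbf e}=\mathbb E_S\,\mathbf e_S$. Every even design satisfies $\mathcal L_D=\mathbb E_S\,\mathcal L_S$.

## 3 Asymptotics of the estimators on overlapping bags

For one class, with parameters $(\nu,\tau)$, and for $x>0$, define

$$\varphi_x(z)=\operatorname*{arg\,min}_{0\le f\le1/\nu}\Big\{\frac{f^2}{2x}-zf+\tau\Psi_\nu(f)\Big\}.$$

For $\tau=0$, this is $xz$ clipped to $[0,1/\nu]$. For $\tau>0$, it is the inverse of $f\mapsto f/x+\tau\log\frac f{1-\nu f}$. In both cases it is nondecreasing and $x$-Lipschitz. There is a unique $t=t(x)$ with $\mathbb E\varphi_x(G+t)=1$. Put

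$$f_x(z)=\varphi_x(z+t(x)),\qquad\kappa(x)=\mathbb Ef_x(G)^2,\qquad\omega(x)=\mathbb Ef_x'(G).$$

A superscript $\pm$ indicates that $\nu=\nu^\pm$. The variable $f_x(G)$ describes the normalized dual coefficients $|S^\pm|a_i$, and $\kappa$ measures how unequal they are.

**Definition 1 (Self-consistent equations).** For a pair of sizes $\beta$, let $R_\beta>0$ solve $\mathcal T_\beta(R)=1$, where

$$\mathcal T_\beta(R)=\frac1{R^2}\Big[4s+\sum_\pm\frac{\kappa^\pm(\beta^\pm R)}{\beta^\pm}\Big].\tag{4}$$

We call $\beta$ *active* if

$$d(\beta):=R_\beta-\sum_\pm\omega^\pm(\beta^\pm R_\beta)>0 .$$

Let $f^\pm$ be the function $f^\pm_x$ at $x=\beta^\pm R_\beta$. Let $C^\pm(r)=\mathbb E f^\pm(G)f^\pm(G')$ for standard Gaussians with correlation $r$. For $0\le o^\pm\le\beta^\pm$, let $r(o)$ be the fixed point in $[0,1]$ of

$$\Gamma_o(r)=\frac1{R_\beta^2}\Big[4s+\sum_\pm\frac{o^\pm}{(\beta^\pm)^2}\,C^\pm(r)\Big].\tag{5}$$

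**Lemma 1 (Properties of the equations).**

1. $\kappa$ is strictly increasing and $\omega$ is nondecreasing. Both $\kappa(x)/x$ and $\omega(x)/x$ are nonincreasing.
2. $\mathcal T_\beta$ decreases strictly from $\infty$ to $0$, so $R_\beta$ is well defined.
3. If $\alpha$ is active and $\beta^\pm\le\alpha^\pm$, then $\beta$ is active.
4. If $\beta$ is active, then $\Gamma_o$ is a contraction of $[0,1]$. Its fixed point is positive, and equals $1$ exactly when $o=\beta$.

**Theorem 1 (Sharp asymptotics).** *Let $\beta$ be active. Let $S,S'$ be bags of limiting sizes $\beta$, chosen independently of the inputs, with $|S^\pm\cap S'^\pm|/N\to o^\pm$. Then*

$$\|\mathbf e_S\|\to1,\qquad\|\mathbf e_S\|_\infty\to0,\qquad\boldsymbol\mu\cdot\mathbf e_S\to\frac{2s}{R_\beta},\qquad\mathbf e_S\cdot\mathbf e_{S'}\to r(o).$$

*If $\tau=0$, or if both $\nu^\pm$ are positive, then also $d_S\to d(\beta)$.*

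Both statements are proved in Appendix A. The theorem includes $S=D$, with $\beta=\alpha$.

For a finite design, let $\bar r$ be the mean of the $K^2$ limiting overlaps. For the complete design, two independent bags have $o^\pm=(\beta^\pm)^2/\alpha^\pm$, and we put $\bar r=r(o)$. In both cases, bounded convergence gives $\|\bar{\mathbf e}\|^2\to\bar r$ and $\|\bar{\mathbf e}\|_\infty\to0$. Hence, for active $\alpha$,

$$m(\mathbf e_D)\to\frac{2s}{R_\alpha},\qquad m(\bar{\mathbf e})\to\frac{2s}{R_{\rm UB}},\qquad R_{\rm UB}:=R_\beta\sqrt{\bar r}.\tag{6}$$

### 3.1 Cross-checking with known cases

For the complete design with $\beta=(\alpha^+,\alpha^+)$, equations (4) and (5) have the form of the replica equations of Takahashi (2024). In his notation, $r=q/(q+v)$ and $d(\beta)/R_\beta=\lambda\chi$. Activity thus corresponds to a positive ridge parameter. Since $\omega\le1/\tau$ and $R_\beta>2\sqrt s$, all sizes are active when $\tau\ge\sqrt\Delta$.

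For the hard margin, $\alpha$ is active exactly when the margin has a positive limit. One direction is in Theorem 1. For the other, suppose that $d(\alpha)\le0$. Since $\omega(x)\le x$, the pair $c\alpha$ is active for small $c$. By continuity, some $c<1$ makes $d(c\alpha)$ positive and arbitrarily small. As $d_D\le d_S$ for every bag, $d_D\to0$.

## 4 Under-bagging and weighting

### 4.1 UB and SW on the same data

**Theorem 2 (UB is strictly better).** *Fix $\Delta>0$ and $\theta\in[0,1)^2\times[0,\infty)$, and suppose that $\alpha$ is active. Then every even design satisfies*

$$R_{\rm UB}<R_\alpha .$$

*Consequently, the limiting ROC curve of UB lies strictly above that of SW at every interior point. The limiting $F$-measure of UB exceeds that of SW with any threshold.*

The proof is in Appendix B. Its mechanism is easiest to see for the hard margin. By (4), a direction is better when its dual coefficients are more nearly equal. For SW, these coefficients have the law of a ramp $x\max(G+t,0)$. Among all nonnegative $x$-Lipschitz functions of a Gaussian vector with mean one, the ramp has the largest second moment. The averaged coefficients of an even design obey the corresponding Lipschitz bound, with room to spare in the under-sampled class.

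For $\tau>0$, the gain is not explained by the smaller norm of $\bar{\mathbf e}$ alone. For the complete design, the conclusion still holds if SW is shrunk to that norm, that is, if it uses $\tau/\sqrt{\bar r}$, provided that $\alpha$ is active there (Appendix B.2).

For the usual weighted fit, activity need not be assumed.

**Corollary 1 (Any fixed weights and ridge parameter).** *Fix $\Delta,\alpha^\pm,\gamma^\pm,\lambda>0$ and an even design. Let $\hat{\mathbf w}$ be the fit (2), and compute $\bar{\mathbf e}$ at the parameters $\hat\theta$ read from this fit. There is a constant $\eta>0$ such that $m(\bar{\mathbf e})\ge m(\hat{\mathbf w})+\eta$ w.h.p.*

### 4.2 UB and SW with more majority data

In ordinary UB, every bag contains every minority point. Even so, resampling the majority class perturbs the minority coefficients, and averaging makes them more nearly equal. SW with the same $\theta$ cannot obtain this gain by collecting majority data.

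**Theorem 3 (More majority data do not compensate).** *Fix $\Delta$, $\theta$ and $\alpha^+$, and suppose that $\beta=(\alpha^+,\alpha^+)$ is active. Put $R_*=R_\beta\sqrt{r(\alpha^+,0)}$, and let $R_\infty$ solve $R^2=4s+\kappa^+(\alpha^+R)/\alpha^+$. Then $R_*<R_\infty$. Let $K$ be an integer with*

$$K\ge\frac{R_\beta^2-R_*^2}{R_\infty^2-R_*^2}.$$

*Then the block design with $K$ bags, and the complete design with bag sizes $(M^+,M^+)$ and $M^-\ge KM^+$, satisfy*

$$R_{\rm UB}<R_{(\alpha^+,\alpha')}\qquad\text{for every }\alpha'\text{ such that }(\alpha^+,\alpha')\text{ is active}.$$

*For the hard margin, $K\ge(R_\beta^2-4s)/2$ is also sufficient.*

As an illustration, take the hard margin with $\Delta=0.75^2$ and $\alpha^+=0.1$. Evaluating the scalar equations numerically gives $R_\beta^2\approx33.3$, so $K=14$ suffices. The data remain separable up to $\alpha'\approx8\times10^3$. Thus UB with $1.4N$ majority points beats the optimally thresholded maximum-margin classifier with several thousand times as many.

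### 4.3 Size of the gap at low noise

Let $\mathcal E_{\rm UB}$, $\mathcal E_{\rm SW}$ and $\mathcal E_{\rm US}$ be the limiting error rates $\Phi(-m)$ of $\bar{\mathbf e}$, $\mathbf e_D$ and $\mathbf e_S$ at $B=0$. Let $\mathcal E_0=\Phi(-\sqrt s)$ be that of the true direction $\boldsymbol\mu$, which is the Bayes error for Gaussian noise.

**Theorem 4 (Low noise).** *Take the hard margin, fix $\alpha^\pm$ with $\rho=\alpha^+/\alpha^-<1$, and use the complete or block design with $\beta=(\alpha^+,\alpha^+)$. Then $\alpha$ is active for large $s=1/\Delta$. As $s\to\infty$, after $N\to\infty$,*

$$\log\frac{\mathcal E_{\rm SW}}{\mathcal E_0}\sim\log\frac{\mathcal E_{\rm US}}{\mathcal E_0}\sim\sqrt{\frac s{\log s}},\qquad\log\frac{\mathcal E_{\rm UB}}{\mathcal E_0}\sim\frac{1+\rho}2\sqrt{\frac s{\log s}} .$$

*In particular, $\mathcal E_{\rm SW}/\mathcal E_{\rm UB}\to\infty$.*

Both $F$-measures tend to one in this limit. Their near agreement can therefore hide an unbounded ratio of error rates.

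## 5 Summary and Discussions

In the isotropic mixture, for objective (1) with an active norm constraint, averaging the minimizers over an even design is strictly better than minimizing the average. The advantage lies in the direction of the classification plane, so a threshold correction cannot reproduce it. It does not require a large ensemble, since the block design uses each majority point only once.

The comparison has two limits. First, it holds $\theta$ fixed across the bags and the full data. Except in the ridgeless separable case, this differs from holding $(\gamma^\pm,\lambda)$ fixed. We do not claim that a given ensemble beats SW optimized over all regularization strengths. Strong regularization takes both methods toward the difference of the class means.

Second, the proof uses isotropy, through the fact that the error depends on the dual coefficients only by their second moments. The experiments of Tiomoko et al. (2026) suggest that the ordering can fail for correlated noise. Identifying the covariances for which it survives remains open.

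## A Derivation of the sharp asymptotics

### A.1 Proof of Lemma 1

**Part 1.** Write $\varepsilon=1/x$, $f=f_x(G)$ and $f'=f_x'(G)$. A dot denotes $\partial/\partial\varepsilon$ at fixed $G$. Differentiating the equation for $\varphi_x$ and the constraint $\mathbb Ef=1$ gives, almost everywhere,

$$\dot f=-f'(f-c),\qquad c=\dot t=\mathbb E[ff']/\mathbb Ef'>0 .$$

These derivatives grow at most linearly in $G$, so we may differentiate under expectations. We use Gaussian integration by parts and Chebyshev's association inequality: two nondecreasing functions of $G$ have nonnegative covariance under any law of $G$.

Since $\omega=\mathbb E[Gf]$, we have

$$\dot\kappa=-2\mathbb E[f'(f-c)^2]<0,\qquad\dot\omega=-\mathbb E[f'G(f-c)]\le0 .$$

It remains to show that $\varepsilon\kappa$ and $\varepsilon\omega$ are nondecreasing in $\varepsilon$. We may assume $\tau>0$, because $\mathbb Ef^2$ and $\mathbb E[Gf]$ are continuous as $\tau\downarrow0$. Then

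$$f'=\sigma(f),\qquad\sigma(f)=\Big(\varepsilon+\frac\tau{f(1-\nu f)}\Big)^{-1}.\tag{7}$$

The function $\sigma$ is concave and has a bounded derivative. It satisfies $\sigma(f)\le\min(x,f/\tau)$, so $\omega\le\min(x,1/\tau)$. Now

$$\partial_\varepsilon(\varepsilon\omega)=\mathbb E[f'(1-\varepsilon f')]-\varepsilon\,\mathbb E[f'\sigma'(f)(f-c)]\ge0,$$

because $\varepsilon f'\le1$ and $\sigma'$ is nonincreasing.

Next, (7) gives

$$q:=\partial_\varepsilon(\varepsilon f)=(\tau+c\varepsilon)f'+f\zeta,\qquad\zeta=\frac{\tau\nu}{\varepsilon(1-\nu f)+\tau/f}.$$

Here $\mathbb Eq=1$, and $\zeta$ is nonnegative and nondecreasing in $f$. Association under the probability measure $f\,d\mathbb P$ yields

$$2\mathbb E[ff']=\mathbb E[Gf^2]\ge\kappa\,\mathbb Ef',\qquad 2\mathbb E[f^2\zeta]\ge\kappa\,\mathbb E[f\zeta].$$

Thus $\partial_\varepsilon(\varepsilon^2\kappa)=2\varepsilon\mathbb E[fq]\ge\varepsilon\kappa$, which is equivalent to $\partial_\varepsilon(\varepsilon\kappa)\ge0$.

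**Part 2.** This follows from Part 1 on writing

$$\mathcal T_\beta(R)=\frac{4s}{R^2}+\frac1R\sum_\pm\frac{\kappa^\pm(\beta^\pm R)}{\beta^\pm R}.$$

**Part 3.** The same formula gives $\mathcal T_\beta\ge\mathcal T_\alpha$, so $R_\beta\ge R_\alpha$. By Part 1,

$$\sum_\pm\frac{\omega^\pm(\beta^\pm R_\beta)}{R_\beta}\le\sum_\pm\frac{\omega^\pm(\alpha^\pm R_\beta)}{R_\beta}\le\sum_\pm\frac{\omega^\pm(\alpha^\pm R_\alpha)}{R_\alpha}<1 .$$

**Part 4.** For each class, $C\ge0$, $C(1)=\kappa$, and

$$0\le C'(r)=\mathbb E[f'(G)f'(G')]\le x\omega(x),\qquad x=\beta^\pm R_\beta.\tag{8}$$

Hence $0\le\Gamma_o'\le\sum_\pm\omega^\pm(\beta^\pm R_\beta)/R_\beta<1$. Also $\Gamma_o(0)>0$, and $\Gamma_o(1)\le1$ with equality exactly when $o=\beta$. ∎

### A.2 State evolution

Let $A$ be the $M\times N$ matrix with rows $(\boldsymbol\xi_i-\boldsymbol\mu)/\sqrt N$. Its entries are independent and centered, with variance $1/N$ and $p$-th absolute moments $O(N^{-p/2})$. Up to the signs of its rows it has iid entries, so $\|A\|=O(1)$ (Yin et al., 1988).

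We use the following theorem of Wang et al. (2024, Section 2.3), the rectangular form of their Theorem 2.4. For such a matrix, consider

$$\begin{aligned}\mathbf z^k&=A^\top\mathbf u^k-\textstyle\sum_{j<k}b_{kj}\mathbf v^j,&\mathbf v^k&=V_k(\mathbf z^1,\dots,\mathbf z^k),\\ \mathbf h^k&=A\mathbf v^k-\textstyle\sum_{j\le k}b'_{kj}\mathbf u^j,&\mathbf u^{k+1}&=U_{k+1}(\mathbf h^1,\dots,\mathbf h^k,\text{side information}).\end{aligned}$$

The functions act row by row. They are continuous, of polynomial growth, and Lipschitz in the iterates. The side information, which includes $\mathbf u^1$, is independent of $A$. Its empirical law converges with all moments to a law whose moment generating function is finite near zero.

Define centered Gaussian sequences $(Z_k)$ and $(H_k)$, independent of the side information, recursively by

$$\mathbb EZ_kZ_j=(\alpha^++\alpha^-)\,\mathbb EU_kU_j,\qquad\mathbb EH_kH_j=\mathbb EV_kV_j .$$

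Take $b_{kj}=(\alpha^++\alpha^-)\mathbb E\partial_jU_k$ and $b'_{kj}=\mathbb E\partial_jV_k$. If these covariance matrices are nonsingular, then for each fixed $k$ the empirical laws of $(\mathbf z^1,\dots,\mathbf z^k)$ and of $(\mathbf h^1,\dots,\mathbf h^k,\text{side information})$ converge to the corresponding limits in Wasserstein-2 distance.

We apply this as follows. Write $R=R_\beta$, $x^\pm=\beta^\pm R$, $\bar\omega=\sum_\pm\omega^\pm(x^\pm)$ and $d=R-\bar\omega>0$. For the bag $S$, start from $\mathbf v^0=0$ and an independent standard Gaussian vector $\mathbf h^0$. For $k\ge1$, set

$$\begin{aligned}u_i^k&=f^\pm(-h_i^{k-1})/\beta^\pm\quad(i\in S^\pm),\qquad u_i^k=0\quad(i\notin S),\\ R\,\mathbf v^k&=2\sqrt s\,\mathbf 1_N+A^\top\mathbf u^k+\bar\omega\,\mathbf v^{k-1},\\ \mathbf h^k&=A\mathbf v^k-\mathbf u^k/R .\end{aligned}\tag{9}$$

Run the same iteration for $S'$ from an independent start, and interleave the two. This has the form above, with $V(z)=(2\sqrt s+z)/R$. The side information consists of the two starting vectors and the membership indicators.

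The covariance matrices are nonsingular by induction. On its bag, each $U$ is a nonconstant function of its own coordinate of a nondegenerate Gaussian vector. Hence the $U$'s are linearly independent. The Gram matrix of the $V$'s dominates $R^{-2}$ times the covariance matrix of the $Z$'s, so it is nonsingular too.

By (4), every $H_k$ has variance one. Moreover,

$$\|\mathbf v^k\|^2/N\to1,\qquad\boldsymbol\mu\cdot\mathbf v^k/\sqrt N\to2s/R,\qquad\|\mathbf v^k\|_\infty/\sqrt N\to0,\tag{10}$$

where the last limit follows from Wasserstein-2 convergence.

The correlation between the variables $H_k$ of the two bags starts at zero and evolves by $\Gamma_o$. The correlation between successive variables $H_k,H_{k+1}$ of one bag starts at zero and evolves by $\Gamma_\beta$. For $k\ge1$, these correlations are the limiting normalized inner products of the corresponding $\mathbf v$'s.

Write $X\approx Y$ if $\|X-Y\|\to0$ in probability as $N\to\infty$ and then $k\to\infty$. Lemma 1(4) and the Lipschitz property of $f^\pm$ give

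$$\frac{\mathbf v_S^k\cdot\mathbf v_{S'}^k}N\approx r(o),\qquad\frac{\mathbf v^k}{\sqrt N}\approx\frac{\mathbf v^{k-1}}{\sqrt N},\qquad\frac{\mathbf u^{k+1}}{\sqrt N}\approx\frac{\mathbf u^k}{\sqrt N}.\tag{11}$$

### A.3 Proof of Theorem 1

**Step 1: $\|\mathbf a_S\|=O(N^{-1/2})$ w.h.p.** Let $\bar{\mathbf a}$ be uniform on each class of $S$. By Jensen's inequality it minimizes $P$, so $\|\mathbf W(\mathbf a_S)\|\le\|\mathbf W(\bar{\mathbf a})\|=O(1)$. Since $\mathbf W(\mathbf a)=2\boldsymbol\mu+\sqrt NA^\top\mathbf a$, this gives $\|A^\top\mathbf a_S\|=O(N^{-1/2})$.

For a fixed unit vector $\mathbf c$, the quantity $N\|A^\top\mathbf c\|^2$ is a sum of $N$ independent nonnegative variables with mean one and uniformly bounded second moments. Hence $\mathbb P(\|A^\top\mathbf c\|^2<1/2)\le e^{-c_0N}$ for a constant $c_0>0$. A union bound over nets, with $\|A\|=O(1)$, gives a constant $\delta>0$ such that w.h.p. $\|A^\top\mathbf c\|\ge\|\mathbf c\|/2$ for all $\mathbf c$ with at most $\lceil\delta N\rceil$ nonzero entries.

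Split $\mathbf a_S$ into its $\lceil\delta N\rceil$ largest entries and the rest. Since $\|\mathbf a_S\|_1=2$, the rest has norm at most $2/\sqrt{\delta N}$. The first part therefore has image of norm $O(N^{-1/2})$ under $A^\top$, and the lower bound shows that its own norm is $O(N^{-1/2})$.

**Step 2: an approximate saddle point.** Put $\hat{\mathbf e}=\mathbf v^k/\|\mathbf v^k\|$. For $i\in S^\pm$, put

$$\hat f_i=\varphi^\pm_{x^\pm}(\hat t^\pm-h_i^k),\qquad\hat a_i=\frac{\hat f_i}{|S^\pm|},\qquad g_i=\boldsymbol\mu\cdot\hat{\mathbf e}+h_i^k+\frac{\hat f_i}{x^\pm},$$

where $\hat t^\pm$ makes the class sums of $\hat{\mathbf a}$ equal to one. By the definition of $\varphi$, the number $\hat f_i$ minimizes $(h_i^k+\hat f_i/x^\pm-\hat t^\pm)f+\tau\Psi_{\nu^\pm}(f)$ on $[0,1/\nu^\pm]$. Thus $\hat{\mathbf a}$ exactly minimizes $\mathbf g\cdot\mathbf a+\tau P(\mathbf a)$ on $\mathcal A_S$.

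State evolution gives $\hat t^\pm\to t^\pm(x^\pm)$, so (11) implies $\sqrt N\hat{\mathbf a}\approx\mathbf u^k/\sqrt N$. Let $\Xi$ be the matrix with rows $\boldsymbol\xi_i$, $i\in S$. The last two lines of (9) now give

$$\mathbf W(\hat{\mathbf a})\approx\frac{R\mathbf v^k-\bar\omega\mathbf v^{k-1}}{\sqrt N}\approx d\,\hat{\mathbf e},\qquad\frac{\Xi\hat{\mathbf e}}{\sqrt N}\approx\frac{\mathbf g}{\sqrt N}.\tag{12}$$

**Step 3: comparison with the true saddle point.** Adding the optimality inequalities for $\mathbf a_S$ and $\hat{\mathbf a}$ gives $(\Xi\mathbf e_S-\mathbf g)\cdot(\mathbf a_S-\hat{\mathbf a})\le0$. Hence

$$(\mathbf e_S-\hat{\mathbf e})\cdot\big(\mathbf W(\mathbf a_S)-\mathbf W(\hat{\mathbf a})\big)\le\|\mathbf g-\Xi\hat{\mathbf e}\|\,\|\mathbf a_S-\hat{\mathbf a}\|\approx0,\tag{13}$$

by Step 1 and (12). By (3) and (12), the left side differs by a vanishing error from

$$(d_S+d)(1-\mathbf e_S\cdot\hat{\mathbf e})\ge\tfrac d2\|\mathbf e_S-\hat{\mathbf e}\|^2 .$$

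So $\mathbf e_S\approx\hat{\mathbf e}$. The four limits follow from (10) and (11).

**Step 4: the multiplier.** If $\tau=0$, then $d_S\le\|\mathbf W(\hat{\mathbf a})\|\approx d$, and

$$d_S\ge\hat{\mathbf e}\cdot\mathbf W(\mathbf a_S)\approx\mathbf g\cdot\mathbf a_S\ge\mathbf g\cdot\hat{\mathbf a}\approx d .$$

If $\tau>0$ and $\nu^\pm>0$, then $\Psi_\nu''\ge4\nu$. Strong convexity adds a positive constant times $N\|\mathbf a_S-\hat{\mathbf a}\|^2$ to the left side of (13). Therefore $\sqrt N\mathbf a_S\approx\sqrt N\hat{\mathbf a}$, and $d_S\approx\|\mathbf W(\hat{\mathbf a})\|\approx d$. ∎

## B Comparison of UB and SW

### B.1 An averaging inequality

**Lemma 2.** *Fix $\nu$, $\tau$ and $x>0$. Let $(\mathbf n,c)$ be a random pair in $\mathbb R^n\times\mathbb R$ with $\|\mathbf n\|\le1$ and $\mathbb Ec^2<\infty$. Assume that any two values of $\mathbf n$ have a nonnegative inner product, and that $\bar x=x\|\mathbb E\mathbf n\|>0$. For an independent standard Gaussian vector $\mathbf G$, put*

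$$F(\mathbf G)=\mathbb E_{\mathbf n,c}\,\varphi_x(\mathbf n\cdot\mathbf G+c).$$

*If $\mathbb EF=1$, then $\mathbb EF^2\le\kappa(\bar x)$. The inequality is strict for*

$$F(G)=\mathbb E_{G'}f_x\big(\sqrt r\,G+\sqrt{1-r}\,G'\big),\qquad0<r<1,\tag{14}$$

*where $G'$ is an independent standard Gaussian and $\bar x=x\sqrt r$.*

*Proof.* We first show that $F=\varphi_{\bar x}(U)$ for a 1-Lipschitz function $U$. Since the inner products are nonnegative, $\|\mathbb E[w\mathbf n]\|$ is nondecreasing in the nonnegative random weight $w$.

If $\tau=0$, then $0\le\varphi_x'\le x$ gives $\|\nabla F\|\le\bar x$ almost everywhere. Since $0\le F\le1/\nu$, we can take $U=F/\bar x$.

If $\tau>0$, put $H(f)=f(1-\nu f)/\tau$, which is concave. By (7),

$$\varphi_x'=\Big(\frac1x+\frac1{H(\varphi_x)}\Big)^{-1}=\min_{0\le p\le1}\big\{p^2x+(1-p)^2H(\varphi_x)\big\}.$$

For each fixed $p$, monotonicity in the weight, the triangle inequality and Jensen's inequality give

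$$\|\nabla F\|\le\big\|\mathbb E_{\mathbf n,c}\big[(p^2x+(1-p)^2H(\varphi_x))\,\mathbf n\big]\big\|\le p^2\bar x+(1-p)^2H(F).\tag{15}$$

Minimizing over $p$ gives $\|\nabla F\|\le(1/\bar x+1/H(F))^{-1}$. This says that $U=\varphi_{\bar x}^{-1}(F)$ is 1-Lipschitz.

Gaussian isoperimetry states that enlarging a set by distance $\delta$ increases $\Phi^{-1}$ of its Gaussian measure by at least $\delta$. Applied to the sets $\{U\le u\}$, it shows that $U$ has the law of $\psi(G)$ for a nondecreasing 1-Lipschitz function $\psi$. Put

$$f_1(z)=\varphi_{\bar x}(z+t(\bar x)),\qquad f_2(z)=\varphi_{\bar x}(\psi(z)).$$

Both functions are nondecreasing and have Gaussian mean one. The function $z+t(\bar x)-\psi(z)$ is continuous and nondecreasing. If it has no zero, then $f_1-f_2$ has constant sign and mean zero, so $f_1=f_2$. If it vanishes at $z_0$, then

$$\kappa(\bar x)-\mathbb EF^2=\mathbb E\big[(f_1-f_2)(G)\,\big((f_1+f_2)(G)-2f_1(z_0)\big)\big]\ge0,$$

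because both factors are nonpositive for $G<z_0$ and nonnegative for $G>z_0$.

In case (14), $F$ is strictly increasing with values in $(0,1/\nu)$, so $\psi=U$. Moreover, $U'<1$. For $\tau=0$, this holds because $\varphi_x'$ vanishes with positive conditional probability. For $\tau>0$, it holds because the last term of (15) gains the factor $\|\mathbf n\|=\sqrt r$. Since $f_1+f_2$ is strictly increasing, equality would force $f_1=f_2$. As $\varphi_{\bar x}$ is injective where its values lie in $(0,1/\nu)$, this would give $\psi(z)=z+t(\bar x)$, a contradiction. ∎

### B.2 Proof of Theorem 2

By Lemma 1(3), $\beta$ is active, so (6) holds. We claim that

$$R_{\rm UB}^2<4s+\sum_\pm\frac{\kappa^\pm(\alpha^\pm R_{\rm UB})}{\alpha^\pm}.\tag{16}$$

This says that $\mathcal T_\alpha(R_{\rm UB})>1$. Lemma 1(2) then gives $R_{\rm UB}<R_\alpha$.

**Complete design.** Equation (5) reads $R_{\rm UB}^2=4s+\sum_\pm C^\pm(\bar r)/\alpha^\pm$, with $0<\bar r<1$. The number $C^\pm(\bar r)$ is the second moment of (14) at $x=\beta^\pm R_\beta$ and $r=\bar r$. Hence

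$$C^\pm(\bar r)<\kappa^\pm(\beta^\pm R_{\rm UB})\le\kappa^\pm(\alpha^\pm R_{\rm UB}),$$

which proves (16).

For the statement about shrinkage in Section 4.1, keep the factor $\sqrt{\bar r}$ in (15). This gives $C^\pm(\bar r)\le\kappa^\pm(\beta^\pm R_{\rm UB})$ with $\kappa^\pm$ computed at $\tau/\sqrt{\bar r}$. Strictness in (16) then follows from $\beta\ne\alpha$.

**Finite design.** The limiting overlaps $r_{kl}$ are positive. As a limit of Gram matrices, they form the Gram matrix of some unit vectors $\mathbf n_1,\dots,\mathbf n_K\in\mathbb R^K$. Each point of $D^\pm$ lies in $j^\pm=K\beta^\pm/\alpha^\pm$ bags. For $|J|=j^\pm$, put

$$F_J^\pm=\frac1{j^\pm}\sum_{k\in J}f^\pm(\mathbf n_k\cdot\mathbf G).$$

Bags $k$ and $l$ have $o^\pm=\alpha^\pm\sum_{J\ni k,l}\pi^\pm(J)$. Averaging (5) over all pairs $(k,l)$, including $k=l$, gives

$$R_{\rm UB}^2=4s+\sum_\pm\frac1{\alpha^\pm}\sum_J\pi^\pm(J)\,\mathbb E(F_J^\pm)^2.\tag{17}$$

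Lemma 2 applies to $F_J^\pm$ with

$$\bar x=\frac{\beta^\pm R_\beta}{j^\pm}\Big\|\sum_{k\in J}\mathbf n_k\Big\|\le\frac{\alpha^\pm R_\beta}K\Big\|\sum_{k=1}^K\mathbf n_k\Big\|=\alpha^\pm R_{\rm UB}.$$

This inequality is strict when $j^\pm<K$, which holds for at least one class. Since $\kappa^\pm$ is strictly increasing, (16) follows. ∎

### B.3 Proof of Theorem 3

Let $r_*=r(\alpha^+,0)\in(0,1)$. By (5) and the strict case of Lemma 2,

$$R_*^2=4s+\frac{C^+(r_*)}{\alpha^+}<4s+\frac{\kappa^+(\alpha^+R_*)}{\alpha^+}.$$

The function $(4s+\kappa^+(\alpha^+R)/\alpha^+)/R^2$ decreases strictly from $\infty$ to $0$, and it is smaller than $\mathcal T_{(\alpha^+,\alpha')}(R)$. Therefore $R_*<R_\infty<R_{(\alpha^+,\alpha')}$ for every $\alpha'$.

The block design has $\bar r=r_*+(1-r_*)/K$, so

$$R_{\rm UB}^2=R_*^2+\frac{R_\beta^2-R_*^2}K\le R_\infty^2 .$$

If $M^-\ge KM^+$, the complete ensemble is an average of ensembles of $K$ bags with disjoint majority parts. By convexity of the squared norm, its $R_{\rm UB}$ is at most that of the block design.

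Finally, take the hard margin and $K\ge(R_\beta^2-4s)/2$. For the block design, the majority term in (17) is

$$\frac{\kappa(\alpha^+R_\beta)}{K\alpha^+}=\frac{R_\beta^2-4s}{2K}\le1 .$$

Lemma 2 bounds the minority term, so $R_{\rm UB}^2\le4s+1+\kappa(\alpha^+R_{\rm UB})/\alpha^+$.

For SW, put $R=R_{(\alpha^+,\alpha')}$ and $x=\alpha'R$. Cauchy–Schwarz gives $\kappa(x)\ge1/\mathbb P(f_x(G)>0)=x/\omega(x)$. By activity, $\kappa(x)/\alpha'\ge R/\omega(x)>1$. Thus $R^2>4s+1+\kappa(\alpha^+R)/\alpha^+$. Since $(4s+1+\kappa(\alpha^+R)/\alpha^+)/R^2$ is strictly decreasing, $R_{\rm UB}<R$. ∎

## C SW with fixed weighting coefficients

We prove Corollary 1. In this appendix, $d(\theta)$ denotes $d(\alpha)$ at the parameters $\theta$. It is continuous on $\Theta=(0,1)^2\times(0,\infty)$.

**Identification.** Let $p_i$ be the probability that (2) assigns to the wrong label of point $i$, and put $a_i=p_i/(M^\pm\hat\nu^\pm)$. Stationarity in $b$ shows that $Q=\gamma^\pm M^\pm\hat\nu^\pm$ is the same for both classes. Stationarity in $\mathbf w$ gives

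$$\lambda\hat{\mathbf w}=\sqrt{\Delta/N}\,Q\,\mathbf W(\mathbf a),\qquad\|\mathbf W(\mathbf a)\|=\frac{\lambda N}{\Delta Q}\cdot\frac1{\hat\tau}.\tag{18}$$

If $\hat{\mathbf w}\ne0$, put $\mathbf e=\hat{\mathbf w}/\|\hat{\mathbf w}\|$. Then

$$\boldsymbol\xi_i\cdot\mathbf e+\hat\tau\,\Psi_{\hat\nu^\pm}'(M^\pm a_i)=-\hat\tau(\pm\hat b+\log\hat\nu^\pm),$$

which is constant on each class. Thus $(\mathbf e,\mathbf a)$ is a saddle point at $\hat\theta$ with positive multiplier, and $\mathbf e=\mathbf e_D$.

**Compactness.** The following bounds hold w.h.p. Comparing (2) with its value at zero gives $\|\hat{\mathbf w}\|=O(\sqrt N)$, so $1/\hat\tau=O(1)$. The vector $(\mathbf x_i\cdot\hat{\mathbf w}/\sqrt N)_i$ has norm $O(\sqrt N/\hat\tau)$. Jensen's inequality on each class then gives $\hat b=O(1)$. Hence at least half of each class has bounded logits, and $\hat\nu^\pm$ stays away from $0$ and $1$. In particular, $Q$ is of order $N$.

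The sigmoid is Lipschitz, so $\sqrt N\|\mathbf a-\bar{\mathbf a}\|=O(1/\hat\tau)$, where $\bar{\mathbf a}$ is uniform on each class. With (18), this gives $\|\mathbf W(\bar{\mathbf a})\|=O(1/\hat\tau)$. But $\boldsymbol\mu\cdot\mathbf W(\bar{\mathbf a})\to2s$, so $1/\hat\tau$ is also bounded below. Thus, w.h.p., $\hat\theta$ lies in a fixed compact set $\mathcal K\subset\Theta$, and $d_D(\hat\theta)\ge c$ for a constant $c\in(0,\sqrt s)$.

**Local uniformity.** Fix $\theta\in\Theta$ and active bag sizes. Keep the iterates (9) for $\theta$, but in Step 2 of Appendix A.3 use the function $\varphi$ of a nearby $\theta'$. This function converges uniformly as $\theta'\to\theta$. The resulting $\hat{\mathbf a}$ is exactly optimal for $\theta'$ in the sense of Step 2, and (12) holds with an extra error that vanishes as $\theta'\to\theta$.

Steps 3 and 4 therefore give the following. For each $\epsilon>0$, there is a neighborhood of $\theta$ such that, w.h.p., $\mathbf e_S(\theta')$ and $d_S(\theta')$ are within $\epsilon$ of their values at $\theta$ for all $\theta'$ in it. By bounded convergence, the same holds for $\bar{\mathbf e}$.

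**Activity.** The multiplier $d_D$ is nondecreasing in $\tau$. To see this, add the optimality inequalities for $\|\mathbf W\|/\tau+P$ at two values of $\tau$.

Suppose that $\theta\in\mathcal K$ has $d(\theta)\le c/2$. Since $d\ge2\sqrt s-2/\tau$, there is $\tau'>\tau$ with $d(\nu^+,\nu^-,\tau')=2c/3$. Local uniformity at that point and monotonicity in $\tau$ show that, w.h.p., $d_D<c$ throughout a neighborhood of $\theta$. A finite cover now gives $d(\hat\theta)>c/2$ w.h.p.

Theorem 2 applies at each point of the compact set $\{\theta\in\mathcal K:d(\theta)\ge c/2\}$. By local uniformity, half of the limiting gap persists w.h.p. on a neighborhood of that point. A finite cover gives the constant $\eta$. ∎

## D The low-noise limit

We prove Theorem 4. For the hard margin, put $I_k(t)=\mathbb E[(G+t)^k;\,G+t>0]$. Then $xI_1(t)=1$, $\kappa(x)/x=I_2/I_1$ and $\omega(x)=I_0/I_1$. As $t\to-\infty$,

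$$I_k(t)\sim\frac{k!\,e^{-t^2/2}}{\sqrt{2\pi}\,|t|^{k+1}} .$$

Hence, as $x\to\infty$, we have $\omega(x)\sim\sqrt{2\log x}$ and $\kappa(x)/x\sim2/\sqrt{2\log x}$.

For any fixed pair of sizes, (4) now gives

$$R\sim2\sqrt s,\qquad V:=R^2-4s\sim8\sqrt{s/\log s},\qquad\omega/R\to0 .$$

Thus the pair is active for large $s$, and SW and US have the same leading value of $V$.

For UB, let $R$ and $V$ refer to one bag, and put $x=\alpha^+R$, so that $\kappa(x)/\alpha^+=V/2$. Every overlap satisfies $rR^2\ge4s$, and so $1-r\le V/R^2$. By (8),

$$0\le\frac{\kappa(x)-C(r)}{\alpha^+}\le(1-r)R\,\omega(x)\le V\frac{\omega(x)}R=o(V).$$

Therefore $C(r)/\alpha^+\sim V/2$. The quantity $R_{\rm UB}^2-4s$ equals $(1+\rho)C(\bar r)/\alpha^+$ for the complete design, and $(1-\rho)C(r_*)/\alpha^++\rho V$ for the block design. Both are asymptotic to $(1+\rho)V/2$.

Finally, each of the three methods has $m=2s/\sqrt{4s+V'}$ with its own $V'=o(\sqrt s)$. Hence $m^2=s-V'/4+o(1)$, and the Gaussian tail estimate gives

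$$\log\frac{\Phi(-m)}{\Phi(-\sqrt s)}=\frac{V'}8+o(1).$$

Substituting the three values of $V'$ proves the theorem. ∎
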